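# A Sharp Restart Lower Bound for Gradient Flow on the Normalized Adaptive ICA Function With Few Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive ICA function (AIF) of Matsuda and Yamaguchi is an objective function of independent component analysis (ICA) for sources with either sign of kurtosis. They proved that the separating matrix is a local maximum when the outputs are only normalized to unit variance, rather than made orthonormal. We examine how far this result can be improved, working with exact expectations. First, if all kurtoses exceed $-2$, the separating matrix is a global maximum under no constraint at all. Second, under normalization, there are sources that produce spurious local maxima in every dimension $N\ge2$. The main result measures the cost of normalization. Suppose that $o(N^{1/4})$ sources have kurtoses in a fixed compact interval on one side of zero, and that the other kurtoses are negligible. Then the normalized gradient flow from a random whitening matrix extracts any of these sources with probability $\exp(-(1+o(1))\sqrt{N/2})$, however long it runs. For one source of nonzero kurtosis among Gaussian sources, the same probability equals one under the orthonormality constraint and tends to one under no constraint.

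**Index Terms**—Blind source separation, gradient flow, independent component analysis (ICA), kurtosis, lower bound, spurious local maximum.

## I. INTRODUCTION

Independent component analysis (ICA) recovers independent signals from their linear mixtures. Its model is

$$x=As,\qquad y=Wx. \tag{1}$$

Here $A$ is an unknown invertible $N\times N$ real matrix, and $W$ is the estimated separating matrix. The sources $s_k$ are independent, with mean 0, variance 1, and finite kurtosis $\kappa_k=E(s_k^4)-3$. Throughout, we assume $\kappa_k>-2$, which excludes only the symmetric binary source.

Most methods based on kurtosis impose the *orthonormality constraint* $E(y_iy_j)=\delta_{ij}$. Matsuda and Yamaguchi [1], [2] introduced the adaptive ICA function (AIF) and showed that it needs less. By Theorem 2 of [1], $A^{-1}$ is a local maximum under the *normalization constraint* $E(y_i^2)=1$ alone, provided that at most one kurtosis vanishes. They also remark that normalization cannot be dropped. For their global guarantee on non-Gaussian sources, and for their algorithm, they return to orthonormality. This leaves open whether normalization can really replace orthonormality.

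We show that it can as a way of defining the solution, but not as a way of finding it by gradient ascent.

1. The matrix $A^{-1}$ maximizes the AIF over all invertible matrices (Theorem 1). This strengthens the theorem of [1] and corrects the remark.
2. Under normalization, one super-Gaussian source among sources of sufficiently small kurtosis creates a spurious local maximum. This holds for every positive kurtosis when $N\ge3$, and for large kurtosis when $N=2$ (Theorem 2).
3. Let $o(N^{1/4})$ sources have kurtoses in a fixed compact interval on one side of zero, and let the others be negligible. Then $\exp((1+o(1))\sqrt{N/2})$ random orthonormal starts of the normalized gradient flow are necessary and sufficient to extract one of these sources (Theorem 3). The constant in the exponent does not depend on the kurtoses.
4. If exactly one kurtosis is nonzero, a single start suffices with high probability when the constraint is either strengthened to orthonormality or removed (Theorem 4).

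Section II reviews earlier work. Section III treats the maxima of the AIF. Section IV defines the gradient flows, and Section V gives their success probabilities. Section VI concludes. All proofs are in the appendices.

## II. RELATED WORKS

### A. Global Maxima of Objective Functions

Classical fourth-order contrasts are maximized after whitening [4]. The global result for the AIF in [1, Theorem 3], and the later implementation in [3], also use orthonormality. The closest result to ours without that constraint is the local theorem of [1], [2].

Our proof of Theorem 1 applies a known principle: a Gaussian pseudo-likelihood is maximal when its mean and covariance are correct [5]. We express it through Hadamard's inequality, as is done in joint diagonalization [6]. The observation needed here is that the feature-space model of [1] has exactly the correct first two moments.

### B. Spurious Local Maxima

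One-unit kurtosis optimization on whitened data has no spurious solutions [7]. Jin [8] treats the local maxima of the $\ell_4$ norm on the orthogonal group. Nonlinearities other than the kurtosis can give spurious solutions [9].

Matrices with unit rows form the oblique manifold, which was proposed for ICA in [10]. In principal component flows, a penalty that replaces an orthogonality constraint can create extra critical points [11]. We know of no earlier example of a spurious maximum of the normalized AIF, and of no estimate of its success probability.

### C. Lower Bounds in High Dimension

Rattray [12] showed that sampling noise can trap online ICA near its initial state. Auddy and Yuan [13] and Ricci, Bardone, and Goldt [14] studied the polynomial sample sizes that ICA algorithms require. These obstacles disappear when expectations are exact. The obstacle found here persists with exact expectations and unlimited running time.

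Our proof separates fast and slow variables, a standard idea in singular perturbation theory [15]. Since the dimension grows, we prove the required estimates directly.

## III. OBJECTIVE FUNCTION

### A. Definition

For $\beta\ge N+1$, let

$$\Phi_\beta(W)=-\sum_i\log E\big((y_i^2-1)^2\big)+2\beta\log|\det W|-\frac12\sum_{i\ne j}E(y_i^2y_j^2). \tag{2}$$

The AIF, with its adaptive parameters optimized, is $\Phi=\Phi_{N+1}$ [1, eq. (22)]. Under normalization, a larger $\beta$ penalizes correlated outputs more strongly.

We use the notation

$$B=WA,\qquad \Sigma=BB^T,\qquad G=B^TB,\qquad Z_i=\sum_k\kappa_kb_{ik}^4,$$

and $f(z)=z/2-\log(1+z/2)$. The function $f$ is half of the non-Gaussianity criterion $\Upsilon$ of [1]. It is convex and nonnegative, vanishes only at 0, and satisfies $2f'(z)=z/(z+2)$.

Independence gives

$$E(y_i^2y_j^2)=\sum_k\kappa_kb_{ik}^2b_{jk}^2+\Sigma_{ii}\Sigma_{jj}+2\Sigma_{ij}^2.$$

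Hence, up to an additive constant,

$$\Phi_\beta=\sum_if(\alpha_i)-\frac12\sum_k\kappa_kG_{kk}^2+\operatorname{tr}G-\frac12(\operatorname{tr}G)^2-\|G\|_F^2+\beta\log\det G, \tag{3}$$

where $\alpha_i=Z_i+(\Sigma_{ii}-1)(3\Sigma_{ii}+1)$. Under normalization the rows of $B$ are unit vectors, and (3) becomes, again up to a constant,

$$\Phi_\beta=\sum_if(Z_i)-\frac12\sum_k\kappa_kG_{kk}^2-\|\Sigma\|_F^2+\beta\log\det\Sigma. \tag{4}$$

### B. Mathematical Properties

*1) Global Maxima Under No Constraint:*

**Theorem 1:** Let every $\kappa_k>-2$. Then $\Phi(W)\le\Phi(A^{-1})$ for every invertible $W$. Equality holds if and only if $B$ is orthogonal and each source of nonzero kurtosis equals one of the outputs up to sign.

The proof is in Appendix A. Section III-B3 of [1] states that the unconstrained optimal variance differs from 1 for non-Gaussian sources, already when $N=1$. However, for $A=1$ and $y=ws$, definition (2) gives

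$$\Phi=-\log\big(\kappa+2+(1-w^{-2})^2\big),$$

which is maximal at $w^2=1$.

Under normalization, $\det\Sigma\le1$, with equality exactly when $B$ is orthogonal. Thus every normalized $\Phi_\beta$ has the global maxima described in Theorem 1.

*2) Spurious Maxima Under Normalization:*

**Theorem 2:** Suppose that $N\ge3$ and $\kappa_1>0$, or that $N=2$ and $\kappa_1$ is sufficiently large. There is $\epsilon=\epsilon(N,\kappa_1)>0$ with the following property. If $|\kappa_k|<\epsilon$ for all $k\ge2$, then $\Phi$ has a local maximum under normalization at which every output has squared correlation less than $1/N$ with $s_1$.

The construction is in Appendix B. By Theorem 1, this maximum is not global. The small kurtoses may all be nonzero, so the example meets the hypotheses of [1, Theorem 2].

## IV. ALGORITHMS

We now assume that $x$ is prewhitened. Then $A$ is orthogonal, and gradient ascent in $W$ is equivalent to gradient ascent in $B$. The initial matrix $W(0)$, and hence $B(0)$, is uniformly distributed on the orthogonal group. The initial outputs are therefore exactly white.

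Let $\operatorname{Diag}$ denote the diagonal part of a matrix. The projection onto the tangent space of the normalization constraint is $\Pi(H)=H-\operatorname{Diag}(HB^T)B$. Put $\mathcal G=\frac12\Pi(\nabla\Phi_\beta)$. The two *normalized flows* are

$$\dot B=\mathcal G\qquad\text{and}\qquad\dot B=\Pi(\mathcal GB^TB). \tag{5}$$

The first is the small-step limit of a gradient step followed by row normalization. The second is its natural-gradient variant [16]. Along both, $\Phi_\beta$ is nondecreasing. Both exist for all time because the superlevel sets of (4) are compact.

For comparison, the *unconstrained flow* is $\dot B=\frac12\nabla\Phi$. The *orthonormal flow* is its orthogonal projection onto the tangent space of the orthogonal group.

Fix $\theta\in(0,1)$, and let $s_1,\dots,s_K$ be the sources of interest. A run *succeeds* if, at some time, some output has squared correlation at least $\theta$ with one of them. This requirement is weak: one source suffices, $\theta$ may be small, and convergence is not required.

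## V. RESULTS

### A. Success Probability Under Normalization

**Theorem 3:** Fix $\theta\in(0,1)$ and a compact interval $\mathcal I$ contained in $(-2,0)$ or in $(0,\infty)$. Let $N\to\infty$, with $K\ge1$ and $\beta\ge N+1$ allowed to depend on $N$. Assume

$$K^2+\log N=o(N/\sqrt\beta),\qquad\kappa_1,\dots,\kappa_K\in\mathcal I,\qquad\sum_{k>K}|\kappa_k|\le\beta^{-2}. \tag{6}$$

Then, for either flow in (5),

$$\Pr(\text{success})=\exp\left(-(1+o(1))\frac{N}{\sqrt{2\beta}}\right). \tag{7}$$

Moreover, outside an event whose probability also has the form (7), we have $b_{ik}(t)^2<\sqrt{2/\beta}$ for all $i$, all $k\le K$, and all $t\ge0$.

The proof occupies Appendices C–E. For the AIF itself, the first condition in (6) is $K=o(N^{1/4})$. The number of independent starts needed to succeed with probability $1/2$ is then

$$\exp\big((1+o(1))\sqrt{N/2}\big).$$

A stronger decorrelation penalty helps only slowly. For fixed $K$, the number of starts remains superpolynomial whenever $\beta=o(N^2/\log^2N)$.

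The mechanism can be described informally for one source of kurtosis $\kappa$. Let $p_i$ be the share of that source carried by output $i$, so that $\sum_ip_i=1$. The second term of (4) rewards a slight rescaling of the source. Under normalization, this rescaling is cheapest when the source is spread evenly over the outputs. Once the correlations have relaxed, the objective for small shares is approximately

$$\text{const}+\kappa^2\sum_i\left(\frac{p_i^4}{8}-\frac{p_i^2}{2\beta}\right).$$

A share can therefore grow to order one only if it starts above about $\sqrt{2/\beta}$. The largest share at a typical random start is only about $2(\log N)/N$.

### B. Comparison With the Other Constraints

**Theorem 4:** Fix $\theta\in(0,1)$ and $\kappa_1=\kappa\in(-2,\infty)\setminus\{0\}$. Let $K=1$ and $\kappa_k=0$ for $k\ge2$. The orthonormal flow succeeds with probability 1. The unconstrained flow succeeds with probability tending to 1 as $N\to\infty$.

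The proof is in Appendix F. Table I combines Theorems 3 and 4. Its three rows use the same objective function, sources, and initial distribution.

**TABLE I. Gradient flow on the AIF with one source of nonzero kurtosis**

| Constraint | Success probability |
|---|---|
| Orthonormality | $1$ |
| Normalization | $\exp(-(1+o(1))\sqrt{N/2})$ |
| None | $1-o(1)$ |

## VI. CONCLUSION

The local optimality theorem of [1] extends to global optimality under no constraint. It does not extend to a guarantee for gradient ascent under normalization. With a few sources of one kurtosis sign, that constraint makes the success probability stretched-exponentially small, and we determined the leading term of the exponent.

The results concern exact expectations and continuous time. They do not affect the ordering ICA algorithm of [1], which enforces orthonormality. We have not determined the success probability for mixed kurtosis signs or for many non-Gaussian sources.

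## APPENDIX A: PROOF OF THEOREM 1

Let $C$ be the covariance matrix of $(y_iy_j)_{i\le j}$. The covariance matrix of $(s_is_j)_{i\le j}$ is diagonal, with entries $\kappa_i+2$ for $i=j$ and 1 otherwise. The linear map between these two vectors has determinant $(\det B)^{N+1}$ [1, eq. (16)]. Hadamard's inequality gives

$$|\det B|^{2(N+1)}\prod_k(\kappa_k+2)=\det C\le\prod_{i\le j}\operatorname{Var}(y_iy_j)\le\prod_{i\le j}E\big((y_iy_j-\delta_{ij})^2\big).$$

Take logarithms and apply $\log t\le t-1$ to the factors with $i<j$. The result is $\Phi(W)\le\Phi(A^{-1})$. Equality forces $E(y_iy_j)=\delta_{ij}$, so $B$ must be orthogonal.

For orthogonal $B$, (4) equals $\sum_if(Z_i)$ plus a constant. Convexity and $f(0)=0$ give

$$\sum_if(Z_i)\le\sum_kf(\kappa_k)\sum_ib_{ik}^4\le\sum_kf(\kappa_k).$$

Equality requires each column with $\kappa_k\ne0$ to be a signed coordinate vector. That condition also gives equality. ∎

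## APPENDIX B: PROOF OF THEOREM 2

First let $\kappa_k=0$ for $k\ge2$. Write $\kappa=\kappa_1$, $\beta=N+1$, and $a=Be_1$. Then

$$\Phi=\sum_if(\kappa a_i^4)-\frac\kappa2|a|^4-\|\Sigma\|_F^2+\beta\log\det\Sigma.$$

The pair $(\Sigma,a)$ ranges over the manifold $\mathcal N$ on which $\Sigma$ is positive definite with unit diagonal and $a^T\Sigma^{-1}a=1$.

*1) A critical point:* Let $n=(1,\dots,1)^T/\sqrt N$. For $0<c<N$, put

$$d=\frac{N-c}{N-1},\qquad\Sigma=c\,nn^T+d(I-nn^T),\qquad a=\sqrt c\,n.$$

Along this curve, $\Phi$ equals

$$-N\log\Big(1+\frac{\kappa c^2}{2N^2}\Big)-\frac\kappa2\Big(1-\frac1N\Big)c^2-c^2-(N-1)d^2+\beta\log(cd^{N-1}).$$

The second derivative of the first term is at most $\kappa/(8N)$, so the whole second derivative is negative. The function tends to $-\infty$ at both ends and has negative derivative at $c=1$. Fix its maximizer $c\in(0,1)$.

At this point the gradient on $\mathcal N$ is invariant under permutations of the outputs. It is therefore tangent to the curve, and so it vanishes.

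Use the Lagrangian $\Phi+\lambda(a^T\Sigma^{-1}a-1)$, and put

$$z=\kappa c^2/N^2,\qquad e=1-c/d\in(0,1),\qquad\gamma=\beta+2cd.$$

Stationarity in $a$ and in the off-diagonal entries of $\Sigma$ gives, respectively,

$$\lambda=N^2z-2Nzf'(z)=Nz\,\frac{(N-1)z+2N}{z+2},\qquad\lambda=e\gamma. \tag{8}$$

*2) The second variation:* The quadratic Taylor term of the Lagrangian is

$$\begin{aligned}q={}&\Big[\frac Nc\big(6zf'(z)+8z^2f''(z)\big)-\kappa c\Big]|\delta a|^2-2\kappa(a^T\delta a)^2-\|\delta\Sigma\|_F^2\\&-\frac\beta2\operatorname{tr}\big((\Sigma^{-1}\delta\Sigma)^2\big)+\lambda\big|\Sigma^{-1/2}(\delta a-\delta\Sigma\,\Sigma^{-1}a)\big|^2.\end{aligned}$$

The tangent space splits into three parts. They carry inequivalent representations of the permutation group, so they are orthogonal for $q$.

- The first is the tangent line of the curve. There $q$ is negative definite by step 1.
- The second is given by $\delta a=0$ and $\delta\Sigma\,n=0$. The last term of $q$ vanishes there, so $q$ is negative definite.
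- The third consists of $\delta a=\sqrt c\,v$ and $\delta\Sigma=wn^T+nw^T-2\operatorname{diag}(w)/\sqrt N$, with $v,w\perp n$. For $N=2$ this $\delta\Sigma$ is zero, and $w$ is omitted.

For the third part, let $g=1-2/N$. We have $\delta\Sigma\,n=gw$, $\|\delta\Sigma\|_F^2=2g|w|^2$, and

$$\operatorname{tr}\big((\Sigma^{-1}\delta\Sigma)^2\big)=\Big(\frac{2g^2}{cd}+\frac{2g(1-g)}{d^2}\Big)|w|^2.$$

Substituting these expressions and (8) gives

$$q=-\lambda^2\Big(\frac1\gamma-\tau\Big)|v|^2-\frac{2\lambda g}{d}v^Tw-\frac g{d^2}\big[\beta+2d^2(1-eg)\big]|w|^2,$$

where

$$\tau=\frac{2(z+6)}{N((N-1)z+2N)^2}.$$

The square bracket is at least $\beta+2d^2(1-e)=\gamma$. Therefore

$$q\le-\frac{\lambda^2}\gamma\Big(\frac2N-\gamma\tau\Big)|v|^2-g\gamma\Big|\frac wd+\frac{\lambda v}\gamma\Big|^2.$$

It remains to show that $\gamma\tau<2/N$.

The function $\tau$ decreases in $z\ge0$, so $\tau<3/N^3$. Also $cd<1$, so $\gamma<N+3$. For $N\ge3$ we obtain $\gamma\tau<3(N+3)/N^3\le2/N$.

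For $N=2$, (8) keeps $z$ bounded, so $c\to0$ as $\kappa\to\infty$. Then $\gamma,\lambda\to3$ and $z\to z_0=(\sqrt{73}-5)/4$. Hence $\gamma\tau\to3(z_0+6)/(z_0+4)^2<0.87<1$.

*3) Perturbation:* We have found a strict local maximum on $\mathcal N$ with $a_i^2=c/N<1/N$. Take a small closed neighborhood on which all $a_i^2<1/N$ and on whose boundary $\Phi$ is strictly smaller. Its preimage among the matrices $B$ is compact. By continuity in the kurtoses, the maximum over this preimage remains interior when $\kappa_2,\dots,\kappa_N$ are small. ∎

## APPENDIX C: REDUCTION OF THE NORMALIZED FLOWS

In Appendices C–E, (6) holds and $N$ is large. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm. The constants in $O(\cdot)$, and those denoted by $C$, depend only on $\mathcal I$. We write $[P,Q]=PQ-QP$ and

$$h=1/\beta,\qquad r_*=\sqrt{2h},\qquad t_0=h\log\beta.$$

Note that $Nh\le1$ and $Kh=o(r_*)$.

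We repeatedly use the following consequence of variation of constants. If $\dot Y=-a(t)Y+J(t)$ with a scalar $a(t)\ge a_0>0$, then

$$\|Y(t)\|\le e^{-a_0(t-s)}\|Y(s)\|+a_0^{-1}\sup_{[s,t]}\|J\|. \tag{9}$$

Write $B=RU$, where $R=\Sigma^{1/2}$ and $U$ is orthogonal. Let $V$ consist of the first $K$ columns of $U$, and denote its rows by $v_i$. Put $\mathcal K=\operatorname{diag}(\kappa_1,\dots,\kappa_K)$ and

$$r_i=|v_i|^2,\qquad m_i=\sum_{k\le K}\kappa_kv_{ik}^2,\qquad z_i=\sum_{k\le K}\kappa_kv_{ik}^4,\qquad F_{ik}=\frac{z_i}{z_i+2}\kappa_kv_{ik}^3.$$

Define also

$$Q=V\mathcal KV^T,\qquad M=\operatorname{Diag}Q=\operatorname{diag}(m_i),\qquad X=\Sigma-I,\qquad Y=X+h(Q-M).$$

Finally, let $\rho(t)$ be the larger of $\sqrt h$ and $\sup_{s\le t}\max_ir_i(s)$.

**Lemma 5:** For every orthogonal $B(0)$, we have $X=O(h)$ at all times, and $\|V(t)-V(0)\|_F=o(\sqrt{r_*})$ for $t\le t_0$. For $t\ge t_0$, we have $Y=O(\sqrt h\rho^3)$ and

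$$2\dot v_i=F_i-hm_iv_i\mathcal K+v_i\Gamma+O(\sqrt h\rho^3),\qquad\Gamma=h\mathcal KV^TMV-F^TV. \tag{10}$$

*Proof:* Let $D=\operatorname{diag}(\kappa_kG_{kk})$ and $\tilde F_{ik}=2f'(Z_i)\kappa_kb_{ik}^3$. Differentiating (4) and using $\Pi(B)=0$ gives $\mathcal G=H-\Lambda B$, where

$$H=[\beta(\Sigma^{-1}-I)-2X]B-BD+\tilde F,\qquad\Lambda=\operatorname{Diag}(HB^T).$$

Thus

$$HB^T=-\beta X-2X\Sigma-BDB^T+\tilde FB^T. \tag{11}$$

While $\|X\|\le1/2$, both flows have the form $\dot B=\mathcal G+\mathcal E$ with $\mathcal E=O(\|X\|\|\mathcal G\|)$.

For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$|Fw|^2\le C\sum_iz_i^2\Big(\sum_kv_{ik}^4\Big)\Big(\sum_kv_{ik}^2w_k^2\Big)\le C\max_ir_i^6. \tag{12}$$

This estimate also holds for any subset of the rows. The same argument gives $\tilde F=O(1)$.

Since $X$ has zero diagonal, (11) shows that $\Lambda=O(1)$ and $\dot X=-2\beta X+O(1)$ as long as $\|X\|\le\sqrt h$. Because $X(0)=0$, (9) and continuity give $X=O(h)$ at all times.

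We next compare $\tilde F$ with $F$. Setting the kurtoses with $k>K$ to zero changes $\tilde F$ by $O(h^2)$. The first $K$ columns of $B$ are $RV$, and $\|RV-V\|_F=O(\sqrt Kh)=O(\sqrt h)$. The map $v_i\mapsto F_i$ has Lipschitz constant $O(\rho^3)$ on the segments joining corresponding rows. Since $h^2\le\sqrt h\rho^3$,

$$\tilde FU^T=FV^T+O(\sqrt h\rho^3),\qquad F=O(\rho^3).$$

Now (11) yields

$$\Lambda=-M+O(h+\rho^3),\qquad\mathcal GB^T=-\beta Y+O(h+\rho^3).$$

In particular, $\mathcal E=O(\|Y\|+h^2+h\rho^3)=O(h)$.

Let $\omega=\dot UU^T$. Subtracting its transpose from $\dot BU^T=\dot R+R\omega$ gives

$$R\omega+\omega R=[R-I,\Lambda-UDU^T]+\tilde FU^T-U\tilde F^T+O(\|\mathcal E\|). \tag{13}$$

Hence $\omega=O(h+\rho^3)$. For $t\le t_0$, this gives $\|V(t)-V(0)\|_F=O(\sqrt Kt_0)=o(\sqrt{r_*})$.

It also follows that $\dot Y=-2\beta Y+O(h+\rho^3)$, with $Y(0)=O(h)$. By (9), $Y=O(h^2+h\rho^3)=O(\sqrt h\rho^3)$ for $t\ge t_0$.

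For these times, $R-I=-\frac h2(Q-M)+O(\sqrt h\rho^3)$ and $UDU^T=Q+O(h)$. Since $[Q-M,Q+M]=2[Q,M]$, (13) becomes

$$2\omega=h[Q,M]+FV^T-VF^T+O(\sqrt h\rho^3).$$

Multiplying on the right by $V$ proves (10). ∎

## APPENDIX D: TRAPPING AND ESCAPE

Fix $\epsilon\in(0,1/10)$, and let $S=\sum_ir_i^2$. Because $\kappa_1,\dots,\kappa_K$ have the same sign,

$$r_i/C\le|m_i|\le Cr_i,\qquad|z_i|\le r_i|m_i|. \tag{14}$$

**Lemma 6:** There is $\delta=\delta(\epsilon,\mathcal I)>0$ such that the following holds for large $N$. If $\max_ir_i(0)\le(1-2\epsilon)r_*$ and $S(0)\le\delta r_*$, then $\max_ir_i(t)<(1-\epsilon)r_*$ for all $t$.

*Proof:* Suppose that $T$ is the first time at which some $r_i$ equals $(1-\epsilon)r_*$. By Lemma 5, $T>t_0$. Also $S(t_0)\le2\delta r_*$, because $\sqrt S$ is 2-Lipschitz in $V$ for the Frobenius norm.

We first bound $S(T)$ using the monotonicity of $\Phi_\beta$. On $[t_0,T]$ we have $\rho=O(\sqrt h)$. Therefore $\|Y\|_F^2\le N\|Y\|^2=O(h^3)$ and $\|X\|_F^2=O(Kh^2)$. Up to additive constants and errors $O(Kh^2)$, the four terms of (4) are, in order,

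$$\sum_if(z_i),\qquad-\operatorname{tr}\big((Q-M)X\big),\qquad0,\qquad-\frac\beta2\|X\|_F^2.$$

These expansions are justified as follows.

- The kurtoses with $k>K$ contribute $O(h^2)$.
- Replacing $RV$ by $V$ in the first term costs $O(\rho^{7/2}\sqrt{NK}\,h)=O(Kh^2)$.
- The second uses $G_{kk}=1+(U^TXU)_{kk}$ and $\operatorname{Diag}X=0$.
- The third uses $\|\Sigma\|_F^2=N+\|X\|_F^2$.
- The fourth uses $\operatorname{tr}X=0$, with remainder $O(\beta\|X\|\|X\|_F^2)$.

Complete the square in $X$, and note that $\|Q-M\|_F^2=\|\mathcal K\|_F^2-\sum_im_i^2$. Since $\beta\|Y\|_F^2=O(h^2)$, we obtain

$$\Phi_\beta=\text{const}+\sum_i\Big(f(z_i)-\frac h2m_i^2\Big)+O(Kh^2).$$

For large $N$, (14) gives $0\le f(z_i)\le z_i^2/6\le hm_i^2/3$. Thus $\Phi_\beta(T)\ge\Phi_\beta(t_0)$ implies

$$\sum_im_i(T)^2\le3\sum_im_i(t_0)^2+O(Kh).$$

Consequently $S(T)\le C\delta r_*$. At time $T$,

$$\|\Gamma\|\le C\Big(hS+\sum_jr_j^4\Big)\le C\delta hr_*.$$

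Take the inner product of (10) with $v_i$, for a row with $r_i(T)=(1-\epsilon)r_*$. This gives

$$\dot r_i\le\frac{z_i^2}{z_i+2}-hm_i^2+C\delta h^2+O(h^{9/4}).$$

By (14), the first two terms sum to at most

$$m_i^2\Big(\frac{r_i^2}{2+z_i}-h\Big)\le-\epsilon hm_i^2\le-\epsilon h^2/C.$$

For small $\delta$ and large $N$, we get $\dot r_i(T)<0$. This contradicts the definition of $T$. ∎

For the next lemma, let $p=v_{11}^2$. Let $v_i'$ be the rows of the matrix obtained from $V$ by setting its $(1,1)$ entry to zero. Define

$$\phi(p)=\frac{\kappa_1^2p^3}{2+\kappa_1p^2}. \tag{15}$$

**Lemma 7:** There is $\eta=\eta(\epsilon,\theta,\mathcal I)\in(0,1/2)$ such that the following holds for large $N$. If $(1+2\epsilon)r_*\le p(0)\le3r_*$ and $\max_i|v_i'(0)|^2\le\eta p(0)/2$, then the run succeeds.

*Proof:* Put $\theta'=(1+\theta)/2$. By Lemma 5, the inequalities

$$(1+\epsilon)r_*\le p\le\theta',\qquad\max_i|v_i'|^2\le\eta p,\qquad\rho\le3p \tag{16}$$

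hold strictly at $t_0$. Consider the flow until one of them first becomes an equality. During this time $h\le p^2$.

The definition of $F$ gives $F_i=\delta_{i1}\phi(p)v_{11}e_1^T+O(\eta p^{7/2})$. Separating the first row and applying (12) to the others gives

$$V^TMV=O(p^2+\eta p),\qquad F^TV=F_1^Tv_1+O(\eta^3p^3).$$

When $N$ is large in terms of $\eta$, (10) therefore becomes

$$2\dot v_i=\phi(p)v_{11}(\delta_{i1}e_1^T-v_{i1}v_1)-hm_iv_i\mathcal K+O(\eta p^{7/2}). \tag{17}$$

Its $(1,1)$ entry yields

$$\dot p=\kappa_1^2p^4\Big(\frac{1-p}{2+\kappa_1p^2}-\frac h{p^2}\Big)+O(\eta p^4).$$

For $p\le h^{1/4}$, the bracket is at least $\frac12-\frac1{2(1+\epsilon)^2}-o(1)$. For $p\ge h^{1/4}$, it is at least $\frac{1-\theta'}{2+|\kappa_1|}-o(1)$. Hence, for small $\eta$, we have $\dot p\ge c_1p^4$, where $c_1>0$ depends only on $\epsilon$, $\theta$, and $\mathcal I$.

Now take the inner product of (17) with $v_i'$. The term containing $m_i$ is nonpositive, because $m_i\kappa_k\ge0$ for $k\le K$. For $i=1$, the first term is $-\phi(p)p|v_1'|^2\le0$. For $i\ge2$, it is

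$$-\phi(p)v_{11}v_{i1}\big(v_{11}v_{i1}+O(\eta p)\big)\le C\eta^{3/2}p^4.$$

Thus, for small $\eta$,

$$\frac d{dt}|v_i'|^2\le C\eta^{3/2}p^4<\eta\dot p.$$

The second inequality of (16) therefore stays strict. Since $p$ increases, so do the lower bound on $p$ and the bound on $\rho$. Because $\dot p\ge c_1p^4$, the value $p=\theta'$ is reached in finite time. At that time $b_{11}^2=\theta'+O(h)>\theta$. ∎

## APPENDIX E: PROOF OF THEOREM 3

Put $n_*=Nr_*/2=N/\sqrt{2\beta}$. Then $K^2+\log N=o(n_*)$ and $N\ge2n_*^2$.

Represent $V(0)$ as $\Theta(\Theta^T\Theta)^{-1/2}$, where $\Theta$ is an $N\times K$ standard Gaussian matrix with rows $g_i$. With probability at least $1-2e^{-t^2/2}$, all singular values of $\Theta$ are within $\sqrt K+t$ of $\sqrt N$ [17, Theorem II.13]. Hence, for each fixed $\zeta>0$,

$$|\sqrt Nv_i(0)-g_i|\le\zeta|g_i|\quad\text{for all }i, \tag{18}$$

except with probability exponentially small in $N$. This probability is negligible on the scale of (7).

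*1) Upper bound:* For small $\zeta$, the hypotheses of Lemma 6 follow from (18) and

$$\max_i|g_i|^2\le2(1-3\epsilon)n_*,\qquad\sum_i\min(|g_i|^4,4n_*^2)\le\delta Nn_*.$$

Since $E\exp((1-\epsilon)|g_i|^2/2)=\epsilon^{-K/2}$, the first condition fails with probability at most

$$N\epsilon^{-K/2}e^{-(1-\epsilon)(1-3\epsilon)n_*}\le e^{-(1-4\epsilon-o(1))n_*}.$$

The summands in the second condition are independent, lie in $[0,4n_*^2]$, and have mean at most $3K^2$. By the multiplicative Chernoff bound, that condition fails with probability at most

$$\Big(\frac{3eK^2}{\delta n_*}\Big)^{\delta N/(4n_*)}.$$

The base tends to zero and the exponent is at least $\delta n_*/2$. This probability is therefore at most $e^{-n_*}$ for large $N$.

When Lemma 6 applies, $b_{ik}^2\le(\sqrt{r_i}+O(h))^2<r_*<\theta$ at all times, for all $i$ and all $k\le K$.

*2) Lower bound:* The event

$$2(1+3\epsilon)n_*\le g_{11}^2\le2(1+4\epsilon)n_*$$

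has probability $e^{-(1+3\epsilon+o(1))n_*}$. Independently, require every row of $\Theta$, with $g_{11}$ omitted, to have squared norm at most $\eta n_*/4$. This requirement fails with probability at most $N2^{K/2}e^{-\eta n_*/16}=o(1)$. For small $\zeta$, these two events and (18) imply the hypotheses of Lemma 7.

Letting $N\to\infty$ and then $\epsilon\to0$ proves both assertions. ∎

## APPENDIX F: PROOF OF THEOREM 4

Constants now depend only on $\kappa$. The function (15) satisfies $\phi'(p)\ge cp^2$ on $[0,1]$. Hence, with another constant $c>0$,

$$\phi(p)-\phi(p')\ge cp^2(p-p')\qquad(0\le p'\le p\le1). \tag{19}$$

### A. Orthonormal Flow

With $p_i=b_{i1}^2$, the flow satisfies

$$\dot p_i=p_i\sum_jp_j\big(\phi(p_i)-\phi(p_j)\big).$$

Almost surely there is a unique largest initial share, say $p_1$. The ratios $p_j/p_1$ do not increase. By (19), $\dot p_1\ge c'p_1^4(1-p_1)$, where $c'>0$ depends on the start. Thus $p_1\to1$.

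### B. Unconstrained Flow

Let $\beta=N+1$, and keep $h$ and $t_0$ from Appendix C. Write $B=UP$, with $P=G^{1/2}$ and $U$ orthogonal. Put

$$u=Ue_1,\qquad p_i=u_i^2,\qquad J=e_1e_1^T,\qquad\Xi=G-I,\qquad\tau=\operatorname{tr}\Xi.$$

In this appendix, $\rho(t)=\sup_{s\le t}\max_ip_i(s)$, so that $\rho\ge1/N>h$. Differentiating (3) gives

$$\dot B=B\big[\beta G^{-1}-2G-(\operatorname{tr}G-1)I-\kappa G_{11}J\big]+LB+Fe_1^T, \tag{20}$$

where $L=\operatorname{diag}((6\Sigma_{ii}-2)f'(\alpha_i))$ and $F$ is now the vector with entries $2\kappa f'(\alpha_i)b_{i1}^3$. Therefore

$$\begin{aligned}\dot\Xi={}&-2(N+3+\tau)\Xi-2\tau I-4\Xi^2-\kappa G_{11}(JG+GJ)\\&+2B^TLB+B^TFe_1^T+e_1F^TB.\end{aligned} \tag{21}$$

*1) The fast variables:* While $\|\Xi\|\le1/2$, we have $|\tau|\le N/2$. Also $\alpha_i+2\ge\operatorname{Var}(y_i^2)\ge\Sigma_{ii}^2\min(2,\kappa+2)$, so $L$ and $F$ are $O(1)$. The trace of (21) is

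$$\dot\tau=-2(2N+3+\tau)\tau+O(N).$$

By (9), $\tau=O(1)$. Applying (9) to (21) then gives $\Xi=O(h)$. By continuity, these bounds hold at all times.

It follows that $\sum_i|L_{ii}|\le C\sum_i(b_{i1}^4+h)=O(1)$. The remainder in the trace equation is thus $O(1)$, and $\tau=O(h)$.

Let $\mathcal P$ be the Frobenius projection onto the orthogonal complement of $I$ and $J$. It is bounded for the operator norm, uniformly in $N$. Write

$$\Xi=\mu I+\nu J+\Delta,\qquad\Delta=\mathcal P\Xi.$$

Then $\nu=O(h)$ and $\mu=(\tau-\nu)/N=O(h^2)$. Expanding the square root shows that $P$ is a combination of $I$ and $J$, plus $\Delta/2+O(h\|\Delta\|)$. Hence

$$\Sigma_{ii}=1+\mu+\nu p_i+O(\|\Delta\|),\qquad b_{i1}=(1+O(h))u_i+O(\|\Delta\|).$$

These estimates give $L=O(\rho^2+\|\Delta\|)$ and $|F|=O(\rho^3+\|\Delta\|)$. Projecting (21), we obtain

$$\dot\Delta=-2\beta\Delta+2\mathcal P(U^TLU)+O(\|\Delta\|+\rho^3),\qquad\dot\nu=-2\beta\nu-2\kappa+O(h+\rho^2). \tag{22}$$

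Since $\Delta(0)=0$, (9) gives $\Delta=O(h\rho^2)$ at all times. It also gives $\nu=-\kappa h+O(h^2+h\rho^2)$ for $t\ge t_0$. For these times,

$$\alpha_i=\alpha(p_i)+O(h\rho^2),\qquad L=4\mu I+L_0+O(\rho^3),$$

where $\alpha(p)=\kappa p^2+4(\mu+\nu p)$ and $L_0=\kappa\operatorname{diag}(p_i^2-4hp_i)$.

*2) The slow variables:* Let $\Omega=U^T\dot U$. The antisymmetric part of $U^T\dot B=\Omega P+\dot P$, together with (20), gives

$$\Omega P+P\Omega=-\kappa G_{11}[P,J]+[U^TLU,P]+U^TFe_1^T-e_1F^TU. \tag{23}$$

Thus $\Omega=O(\rho^3)$, and the derivative of $U^TL_0U$ is $O(\rho^3)$. By (22) and (9),

$$\Delta=h\mathcal P(U^TL_0U)+O(h\rho^3)\qquad(t\ge2t_0).$$

We also have $P-I=-\frac{\kappa h}2J+O(h\rho)$. Each of the first two terms on the right of (23) therefore equals $-\frac{\kappa h}2[U^TL_0U,J]+O(h\rho^3)$. Replacing $F_i$ by $2\kappa f'(\alpha(p_i))u_i^3$ changes the vector $F$ by $O(h\rho^3)$.

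Since $\dot u=U\Omega e_1$, for $t\ge2t_0$ and $p_i>0$ we obtain

$$\frac{\dot p_i}{p_i}=\sum_jp_j\big(\psi(p_i)-\psi(p_j)\big)+O\Big(\frac{h\rho^3}{\sqrt{p_i}}\Big), \tag{24}$$

where

$$\psi(p)=2\kappa pf'(\alpha(p))-\kappa^2h(p^2-4hp).$$

Because $\phi(p)=2\kappa pf'(\kappa p^2)$, the derivative of $\psi-\phi$ is $O(h\rho)$ on $[0,\rho]$. Consequently (19) holds for $\psi$, with a smaller constant, whenever $p\ge h\log N$, $p\le\rho\le2p$, and $N$ is large.

*3) The random start:* Write $u(0)=g/|g|$ with $g$ standard Gaussian. The largest $g_i^2$ is $(2+o(1))\log N$ in probability. Its gap to the second largest converges in law to an exponential variable [18]. Put $\xi=N^{-1/4}$. After relabeling the outputs, with probability tending to 1,

$$p_1(0)\ge\tfrac32h\log N,\qquad p_j(0)\le(1-2\xi)p_1(0)\quad(j\ge2).$$

Up to time $2t_0$, the vector $u$ moves by $O(t_0)=o(\xi/\sqrt N)$. Thus

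$$p_1\ge h\log N,\qquad p_j\le(1-\xi)p_1\quad(j\ge2),\qquad\rho\le2p_1 \tag{25}$$

hold strictly at time $2t_0$. While (25) holds and $p_1\le\theta'=(1+\theta)/2$, (24) gives

$$\dot p_1/p_1\ge\big(c(1-\theta')\xi-O(N^{-1/2})\big)p_1^3>0.$$

If $p_j=(1-\xi)p_1$, it also gives

$$\frac d{dt}\log\frac{p_1}{p_j}\ge\big(c\xi-O(N^{-1/2})\big)p_1^3>0.$$

Hence (25) persists, and $p_1$ reaches $\theta'$ in finite time. At that time $b_{11}^2/\Sigma_{11}=\theta'+O(h)>\theta$. ∎
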